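# On the limits of equivalence queries in learning nondeterministic automata and context-free grammars

Claude

*Autonomous unpublished manuscript*

**Abstract:** An equivalence query has two roles: it confirms a correct hypothesis, and it refutes a wrong one by a counterexample. Tani found that the second role, together with membership queries, suffices for learning a deterministic automaton whose minimum number of states is known. We prove that for nondeterministic automata even both roles do not suffice when the hypotheses are automata or grammars.

There is a constant $c>0$ such that, for all large $n$, learning the languages whose smallest nondeterministic automaton has exactly $n$ states takes more than $2^{n^c}$ membership and equivalence queries, if the hypotheses are context-free grammars of size at most $2^{n^c}$. This holds for randomized learners of unlimited computing power, and the proof uses only counterexamples of length at most $n$. With a companion bound for regular expressions, it follows that nondeterministic automata, regular expressions and context-free grammars are not polynomial time learnable with hypotheses from any of these three classes. No unproved assumption is used.

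We also show that, for infinitely many $n$, more than $2^{n^c}$ membership queries are needed to test deterministically whether an unknown language with minimum state number $n$ equals a given one. The same bound holds for deterministic learning with arbitrary hypotheses but without the first role.

## 1 Introduction

This paper concerns the exact identification of a formal language from a minimally adequate teacher (MAT), who answers membership and equivalence queries. Angluin [1] gave a polynomial time algorithm for deterministic finite automata (dfa) in this model. The natural next classes are nondeterministic finite automata (nfa), regular expressions and context-free grammars (cfg), and three kinds of negative results are known for them. First, Angluin [3] proved that equivalence queries alone are insufficient for nfa and cfg, as they already are for dfa. Second, de la Higuera [13] proved that nfa and cfg have no characteristic samples of polynomial size. His proof uses languages that differ only on very long words, so it does not apply to MAT learning, where the running time may depend on the length of the counterexamples. Third, Angluin and Kharitonov [4] proved that nfa and cfg are hard to learn with membership queries under cryptographic assumptions, and Attias, Reyzin, Srebro and Vardi [5] gave conditional results for regular expressions. Results of the third kind allow any efficiently evaluable hypotheses, but they bound computation and not the number of queries. As far as we know, it has been open whether a learner of unlimited computing power can identify nfa or cfg by polynomially many queries with polynomial size hypotheses from the same class.

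We show that it cannot. For some $c>0$, learning $n$-state nfa takes more than $2^{n^c}$ queries if the hypotheses are cfg of size at most $2^{n^c}$, even when the minimum number of states is known exactly (Theorem 3.1). We obtain smaller superpolynomial bounds when the targets are regular expressions or DNF formulas and the hypotheses are again cfg (Theorem 3.2). The proofs follow the certificate method of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [11] and Hegedűs [10]. Hellerstein and Raghavan [12] applied that method to DNF formulas, with DNF hypotheses exceeding the target by a small polynomial factor. Here the hypotheses may be exponentially larger than the target. Our main contribution is a finite language that needs an exponentially large grammar, although some small nfa agrees with it on any subexponential set of words.

Our starting point is the work of Tani [16], who separated the two roles of an equivalence query: (1) confirming success and (2) providing counterexamples. He called a class *detectable* if membership queries suffice to decide whether an unknown concept equals a given one. He found that dfa with a known minimum number of states are polynomial time detectable, and are learnable without role (1). The reason is that a few labelled words prove that a dfa needs all of its states. Our language shows that for nfa a few labelled words may fail to prove this even approximately. We deduce that detection, and learning without role (1), need exponentially many queries for nfa with a known minimum number of states (Section 4). The latter bound holds for arbitrary hypotheses, with which $O(n^2)$ queries suffice once role (1) is available.

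## 2 Preliminaries

### 2.1 Representation classes

The alphabet is $\Sigma=\{0,1\}$, and a concept is a subset of $\Sigma^*$. We write $\oplus$ for symmetric difference, $[N]$ for $\{1,\dots,N\}$, and $\log$ for the binary logarithm. The *density* of a subset of a finite set is the fraction of elements that it contains.

An nfa has one initial state and no empty moves. Let $\mathrm{ns}(K)$ be the least number of states of an nfa accepting $K$. The size of a regular expression, or of a cfg $\Gamma$, is the number of symbol occurrences in it. The language generated by $\Gamma$ is $L(\Gamma)$. A DNF formula on $\ell$ variables represents a subset of $\Sigma^\ell$. We use the following classes.

- NFA, REG, CFG and DNF consist of all nfa, regular expressions, cfg and DNF formulas, respectively.
- $n$-NFA consists of the nfa whose language $K$ satisfies $\mathrm{ns}(K)=n$. We use the same name for the set of these languages.

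We need some standard conversions [14]. An $n$-state nfa has an equivalent cfg of size $O(n^2)$. A regular expression of size $S$ has one of size $O(S)$. For a cfg of size $S$ there is a grammar in Chomsky normal form with $O(S^2)$ rules that generates the same nonempty words.

### 2.2 Learnability

A teacher for a target $K$ answers two types of queries.

1. *Membership query.* For a word $w$, the teacher tells whether $w\in K$.
2. *Equivalence query.* For a hypothesis representing $K'$, the teacher says *yes* if $K'=K$. Otherwise it returns a word of $K\oplus K'$ of its own choice.

A learner receives a bound $n$ on the size of the target and may toss coins. It *learns* a class if, for every target and teacher, it outputs a description of the target with probability at least $2/3$. It runs in *polynomial time* if there is a nondecreasing polynomial $p$ such that at every moment it has used at most $p(n,m)$ steps, where $m$ is the length of the longest counterexample received so far.

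Our lower bounds apply to a wider family of learners.

**Definition.** A learner is *$(q,S)$-bounded* if it asks at most $q$ queries in every run, and each hypothesis in an equivalence query is a cfg of size at most $S$. Its computing time and the form of its final output are unrestricted.

A set $\mathcal C$ of languages *defeats* a learner *with counterexamples of length at most $m$* if there are a target in $\mathcal C$ and a teacher for it such that, with probability at least $9/10$, the learner does not output the target and all counterexamples that it receives have length at most $m$.

## 3 Learning from membership and equivalence queries

In this section we state the lower bounds and reduce them to two properties of one language. We then construct that language.

### 3.1 NFA, REG and CFG are not polynomial time learnable from MAT

Our main result is the following.

**Theorem 3.1** *There is a constant $c>0$ such that, for all large $n$, the class $n$-NFA defeats every $(2^{n^c},2^{n^c})$-bounded learner with counterexamples of length at most $n$.*

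The same construction gives bounds for two more restricted kinds of targets.

**Theorem 3.2** *There is a constant $c>0$ such that the following hold for all large $n$, with counterexamples of length at most $n$.*

1. *The regular expressions of size at most $n$ defeat every $(q,q)$-bounded learner, where $q=2^{2^{c\sqrt{\log n}}}$.*
2. *The DNF formulas with at most $n$ variables and at most $n$ terms defeat every $(n^{c\log n},2^{n^c})$-bounded learner.*

**Corollary 3.3** *None of NFA, REG, CFG and DNF is polynomial time learnable from MAT with nfa, regular expressions or cfg as hypotheses.*

**Proof.** Suppose that there is such a learner. Give it a size bound, polynomial in $n$, that covers the targets of Theorem 3.1 (for NFA and CFG) or Theorem 3.2 (for REG and DNF). As long as the counterexamples have length at most $n$, its running time is bounded by a fixed polynomial in $n$. Stop it if it exceeds that bound, and convert its hypotheses to cfg.

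The resulting learner is $(q,S)$-bounded with $q$ and $S$ polynomial in $n$. For some target and teacher, with probability at least $9/10$ it fails and receives only counterexamples of length at most $n$. In these runs it has not been stopped, so the original learner fails too. □

Both theorems are proved by means of the following notion. Every random language below takes finitely many values.

**Definition.** A random language $G$ *$\varepsilon$-imitates* a language $K$ if $\Pr[w\in G\oplus K]\le\varepsilon$ for every $w\in\Sigma^*$.

The next lemma is a randomized form of the adversary argument in [10, 11].

**Lemma 3.4** *Let $K\subseteq\Sigma^\ell$, and suppose that no cfg $\Gamma$ of size at most $S$ satisfies $L(\Gamma)\cap\Sigma^\ell=K$. Suppose that $K$ is $\varepsilon$-imitated by a random language $G$ that always belongs to $\mathcal C$ and never equals $K$. If $(q+1)\varepsilon\le1/10$, then $\mathcal C$ defeats every $(q,S)$-bounded learner with counterexamples of length at most $\ell$.*

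**Proof.** For every cfg $\Gamma$ of size at most $S$, fix a word $w_\Gamma\in L(\Gamma)\oplus K$ of length $\ell$. For any target, let the teacher return $w_\Gamma$ whenever this is a counterexample to $\Gamma$, and let it give some correct answer otherwise.

Fix the coin tosses of the learner and run it with target $K$. Let $W$ consist of the words in its membership queries and the counterexamples that it receives. If it outputs a language $K'\ne K$, add one word of $K'\oplus K$ to $W$. Then $|W|\le q+1$, so $G$ agrees with $K$ on $W$ with probability at least $9/10$.

In that event the run with target $G$ is identical to the run with target $K$. All its counterexamples have length $\ell$. Its output is not $G$, because the output either equals $K$ or disagrees with $K$ on $W$. Averaging over the coin tosses, we find a value of $G$ for which this event has probability at least $9/10$. □

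### 3.2 A language that small automata imitate

From now on $k$ is a sufficiently large power of two. Put
$$N=k^4,\qquad d=k^3/8,\qquad Q=d^8,\qquad \ell=2(N+N^2\log Q).$$
Thus $\ell\le k^9$. Let $F$ be the field with $d$ elements. We identify $F^8$ with the binary words of length $\log Q$, and write $\langle\cdot,\cdot\rangle$ for the standard bilinear form on $F^8$.

Write a word of length $\ell$ as
$$w=a_1\cdots a_N\;\alpha_{1,1}\cdots\alpha_{N,N}\;\;b_1\cdots b_N\;\beta_{1,1}\cdots\beta_{N,N},$$
where $a_j,b_j\in\{0,1\}$ and $\alpha_{j,u},\beta_{j,u}\in F^8$ for $j,u\in[N]$. We call the $a_j,b_j$ the *bits* and the $\alpha_{j,u},\beta_{j,u}$ the *vectors*. Both are called *blocks*. The blocks $a_j$ and $b_j$ are *partners*, and so are $\alpha_{j,u}$ and $\beta_{j,u}$. Partners begin exactly $\ell/2$ positions apart. Define
$$D(w)=\{j: a_j\neq b_j\},\qquad h_j(u)=\langle\alpha_{j,u},\beta_{j,u}\rangle .$$

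**Definition.** A *collision* of $w$ is a triple $(j,u,v)$ such that $j\notin D(w)$, the indices $u$ and $v$ are distinct elements of $D(w)$, and $h_j(u)=h_j(v)$. Let $C$ be the set of words in $\Sigma^\ell$ that have a collision. Let $H$ be the set of words with $D(w)=[N]$. Put
$$L_k=H\cup C .$$

If $w\in\Sigma^\ell-L_k$, then some $j$ lies outside $D(w)$, and $h_j$ maps $D(w)$ injectively into $F$. Therefore
$$w\in\Sigma^\ell-L_k\quad\Longrightarrow\quad |D(w)|\le d=\frac N{8k}. \tag{1}$$

The idea is as follows. By sampling, a small automaton can tell $D(w)=[N]$ from $|D(w)|\le d$ with a very small error probability. Every word between these two cases has a collision, which a small automaton can guess. On the other hand, a collision needs an index outside $D(w)$, so collisions give no help in accepting $H$ without error.

**Lemma 3.5**

1. *$L_k$ is $2^{-k}$-imitated by a random language $G\subseteq\Sigma^\ell$ that always satisfies $\mathrm{ns}(G)\le k^{118}$.*
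2. *$L_k$ is $k^{-\log k}$-imitated by a random DNF formula with $\ell$ variables and at most $k^{109}$ terms.*

**Proof.** A collision is witnessed by a triple $(j,u,v)$, the values of $a_j,a_u,a_v$ (which determine $b_j,b_u,b_v$), and the values of four vectors. Hence $C$ is represented by a DNF formula with at most $8N^3Q^4\le k^{108}$ terms. It is also accepted by an nfa with at most $1+k^{108}\ell$ states.

*Part 1.* Let $U$ be a Hadamard matrix of order $k^2$, that is, a $\pm1$ matrix with $U^{\mathsf T}U=k^2I$. Choose $u_1,\dots,u_{k^2}$ independently and uniformly from $[N]$. For $w\in\Sigma^\ell$, define an integer vector $e$ by
$$e_t=a_{u_t}-b_{u_t}\in\{-1,0,1\}.$$
Let $G$ consist of $C$ and all words for which some entry of $Ue$ has absolute value at least $k$.

An nfa can guess a row of $U$ and compute the corresponding entry while reading $w$. It stores the row, the current position, and a partial sum in $[-k^2,k^2]$. So
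$$\mathrm{ns}(G)\le1+k^{108}\ell+k^2\ell(2k^2+1)\le k^{118}.$$

If $w\in H$, then $\|Ue\|^2=k^2\|e\|^2=k^4$. Hence one of the $k^2$ entries of $Ue$ has absolute value at least $k$. Thus $L_k\subseteq G$ always holds.

Now let $w\in\Sigma^\ell-L_k$. If $w\in G$, then at least $k$ of the $e_t$ are nonzero, that is, at least $k$ of the samples $u_t$ lie in $D(w)$. By (1), this has probability at most
$$\binom{k^2}{k}(8k)^{-k}\le(3k)^k(8k)^{-k}\le2^{-k}.$$

*Part 2.* Choose only $\log k$ independent uniform indices. Let $G$ consist of $C$ and all words $w$ for which every chosen index lies in $D(w)$. The latter condition takes at most $k$ terms. Again $L_k\subseteq G$. By (1), any other word belongs to $G$ with probability at most $(8k)^{-\log k}$. □

### 3.3 The language has no small grammar

**Proposition 3.6** *Every cfg $\Gamma$ with $L(\Gamma)\cap\Sigma^\ell=L_k$ has size greater than $2^{k/3}$.*

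We cover the language of a grammar by product sets, a familiar method for bounding grammar size (see Filmus [6]). We use products of three factors, which lets us separate every block from its partner.

**Definition.** A set $R\subseteq\Sigma^\ell$ is a *box* if the blocks can be divided into three groups such that no group contains two partners and $R=R_1\times R_2\times R_3$, where $R_i$ is a set of assignments to the blocks of group $i$.

**Lemma 3.7** *If $\Gamma$ has size $S$, then $L(\Gamma)\cap\Sigma^\ell$ is a union of $O(S^2\ell^3Q^3)$ boxes.*

**Proof.** Pass to Chomsky normal form, with $O(S^2)$ rules. In a parse tree of a word of length $\ell$, take the lowest node that derives more than $\ell/2$ letters. Let $X\to YZ$ be the rule used there. It splits the word as $w_0w_1w_2w_3$, where the start symbol derives $w_0Xw_3$, $Y$ derives $w_1$, and $Z$ derives $w_2$. Moreover,
$$|w_1|\le\ell/2,\qquad |w_2|\le\ell/2,\qquad |w_1w_2|>\ell/2 .$$

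Fix the rule and the four lengths, in one of $O(S^2\ell^3)$ ways. The words that have such a decomposition form a subset of $L(\Gamma)$. This subset is a product over three classes of positions: those of $w_1$, those of $w_2$, and those of $w_0$ and $w_3$ together.

No class contains two positions at distance $\ell/2$. For the first two classes this follows from their lengths. For the third it holds because the positions of $w_1w_2$ meet every residue class modulo $\ell/2$.

The three boundaries cut at most three blocks. Fix the values of the cut blocks, in one of at most $Q^3$ ways. Each resulting set is still a product, and positions that are constant on it may be moved to any class. Put each uncut block in the group of its class, so that two uncut partners lie in different groups. Then put each cut block in a group that does not contain its partner. This shows that the set is a box. □

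**Lemma 3.8** *Every box $R$ with $|R\cap H|\ge2^{-k}|H|$ contains a word outside $L_k$.*

Steps 1 and 3 of the proof adapt to three groups the blockwise density argument for inner products, due to Göös, Lovett, Meka, Watson and Zuckerman [9]. Step 2 uses the bounded differences inequality [15], in the following form. If $\varphi:\{0,1\}^N\to\mathbb R$ changes by at most $1$ when one coordinate changes, then for uniform $z$ and $t\ge0$,
$$\Pr[\varphi(z)\le \mathbb E\varphi-t]\le\exp(-2t^2/N).$$

**Proof.** *Step 1: the box controls only a few vectors.* For $x\in\{0,1\}^N$, the *bit pattern of $x$* is the assignment $a_j=x_j$, $b_j=1-x_j$ for all $j$. Let $X_i(x)$ be the set of assignments to the vectors of group $i$ that, together with this pattern on the bits of group $i$, belong to $R_i$. Let $\mu_i(x)$ be the density of $X_i(x)$.

The average of $\mu_1(x)\mu_2(x)\mu_3(x)$ over $x$ is $|R\cap H|/|H|\ge2^{-k}$. So the set
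$$A_0=\{x:\mu_1(x)\mu_2(x)\mu_3(x)\ge2^{-k-1}\}$$
has density at least $2^{-k-1}$.

Let $x\in A_0$ and $i\in\{1,2,3\}$. Choose a largest set $I$ of vectors of group $i$ such that some assignment to $I$ has probability at least $(2/Q)^{|I|}$ under the uniform distribution on $X_i(x)$. The empty set has this property. Call the vectors of $I$ *fixed for $x$*. Choose one such assignment, and let $Y_i(x)$ consist of the elements of $X_i(x)$ that extend it. By the maximality of $I$, the uniform distribution on $Y_i(x)$ satisfies
$$\Pr[\,t\text{ given unfixed vectors take given values}\,]\le(2/Q)^t. \tag{2}$$

Every assignment to $I$ has probability at most $Q^{-|I|}/\mu_i(x)$ in $X_i(x)$. Hence $2^{|I|}\le1/\mu_i(x)$. Multiplying over the three groups, we see that at most $k+1$ vectors are fixed for $x$.

Let $J(x)$ be the set of $j$ such that some $\alpha_{j,u}$ or $\beta_{j,u}$ is fixed for $x$. Then $|J(x)|\le k+1$. The set $J(x)$ and the restriction of $x$ to it together take at most $(2N+1)^{k+1}$ values. Consequently there are a set $J$ and a set $A\subseteq A_0$ such that:

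- $A$ has density at least $(4N+2)^{-(k+1)}$ in $\{0,1\}^N$;
- $J(x)=J$ for every $x\in A$;
- all elements of $A$ agree on $J$.

*Step 2: choosing the bits.* Let $\varphi(z)$ be the Hamming distance from $z$ to $A$. The bounded differences inequality with $t=\mathbb E\varphi$ shows that the density of $A$ is at most $\exp(-2(\mathbb E\varphi)^2/N)$. Therefore
$$\mathbb E\varphi\le\sqrt{\tfrac12N(k+1)\ln(4N+2)}=O\bigl(k^{5/2}\sqrt{\log k}\bigr),$$
which is at most $d/3$ for large $k$.

For $z\in\{0,1\}^N$, obtain $z^i$ from $z$ by flipping each coordinate $j$ for which $b_j$ belongs to group $i$. If $z$ is uniform, then so is each $z^i$. Hence we can fix $z$ with
$$\varphi(z^1)+\varphi(z^2)+\varphi(z^3)\le d.$$
Let $x^i$ be a point of $A$ nearest to $z^i$. Give the bits of group $i$ their values in the bit pattern of $x^i$. This assigns all the bits, and so determines a set $D=\{j:a_j\ne b_j\}$.

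Consider an index $j$, with $a_j$ in group $i$ and $b_j$ in group $i'\neq i$. We have $a_j=x^i_j$ and $b_j=1-x^{i'}_j$. If $x^i_j=z^i_j$ and $x^{i'}_j=z^{i'}_j$, then $a_j=z_j=b_j$. This covers all but at most $d$ indices. If $j\in J$, then $x^i_j=x^{i'}_j$, so $a_j\ne b_j$. Thus
$$J\subseteq D,\qquad |D|\le d<N. \tag{3}$$

*Step 3: choosing the vectors.* Draw the vectors of group $i$ uniformly from $Y_i(x^i)$, independently for $i=1,2,3$. Together with the bits chosen above, this always gives a word of $R$.

By (3) there is an injection $\pi:D\to F$. Put $E=([N]-D)\times D$. Let $\rho$ be the probability that $h_j(u)=\pi(u)$ for all $(j,u)\in E$. A word with this property has no collision and is not in $H$. So it remains to prove that $\rho>0$.

Let $\chi:F\to\{1,-1\}$ be a nontrivial additive character. For $\gamma\in F^E$, put
$$B(\gamma)=\mathbb E\,\chi\Bigl(\sum_{e\in E}\gamma_e\langle\alpha_e,\beta_e\rangle\Bigr).$$
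The indicator of $y=0$ in $F$ is $d^{-1}\sum_{g\in F}\chi(gy)$. Expanding the $|E|$ conditions in this way gives
$$d^{|E|}\rho\ \ge\ 1-\sum_{\gamma\ne0}|B(\gamma)| . \tag{4}$$

Fix $\gamma$, and let $T=\{e:\gamma_e\neq0\}$. Divide $T$ into $T_{12}$, $T_{23}$ and $T_{31}$, according to the two groups that contain $\alpha_e$ and $\beta_e$. Let $M_{12}$ be the matrix with rows and columns indexed by $(F^8)^{T_{12}}$ and entries
$$M_{12}[\xi,\eta]=\chi\Bigl(\sum_{e\in T_{12}}\gamma_e\langle\xi_e,\eta_e\rangle\Bigr).$$
Since these $\gamma_e$ are nonzero, distinct rows are orthogonal. So $M_{12}$ is $Q^{|T_{12}|/2}$ times an orthogonal matrix. Define $M_{23}$ and $M_{31}$ likewise. An empty index set gives a $1\times1$ matrix.

Write the joint distribution of the vectors of group 1 with subscripts in $T$ as a matrix $P_1$. Its rows correspond to the values on $T_{31}$, and its columns to the values on $T_{12}$. In the same way define $P_2$ for group 2, with rows for $T_{12}$ and columns for $T_{23}$. Define $P_3$ for group 3, with rows for $T_{23}$ and columns for $T_{31}$. By independence of the groups and symmetry of the bilinear form,
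$$B(\gamma)=\operatorname{tr}(P_1M_{12}P_2M_{23}P_3M_{31}).$$

Since $J\subseteq D$, no vector with a subscript in $E$ is fixed for $x^1$, $x^2$ or $x^3$. Let $t_i$ be the number of vectors described by $P_i$, so that $t_1+t_2+t_3=2|T|$. The entries of $P_i$ sum to $1$, and by (2) each is at most $(2/Q)^{t_i}$. Its Frobenius norm therefore satisfies $\|P_i\|\le(2/Q)^{t_i/2}$. We obtain
$$|B(\gamma)|\le\|P_1M_{12}\|\,\|P_2M_{23}\|\,\|P_3M_{31}\|\le(2/Q)^{|T|}\,Q^{|T|/2}=(2/d^4)^{|T|}.$$

Finally, $|E|\le Nd$, and so
$$\sum_{\gamma\neq0}|B(\gamma)|\le(1+2/d^3)^{Nd}-1\le\exp(2N/d^2)-1=\exp(128/k^2)-1<1 .$$
By (4), $\rho>0$. □

**Proof of Proposition 3.6.** Suppose that $\Gamma$ has size at most $2^{k/3}$. Both $\ell$ and $Q$ are polynomial in $k$, so Lemma 3.7 writes $L_k$ as a union of at most $2^k$ boxes. As $H\subseteq L_k$, one of these boxes contains at least $2^{-k}|H|$ words of $H$. This contradicts Lemma 3.8. □

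### 3.4 Proofs of Theorems 3.1 and 3.2

One more lemma is needed to make the minimum number of states exactly $n$.

A smallest nfa for a nonempty finite language has no useless state. Hence it has no cycle, and no transition enters its initial state. By attaching a path to the initial state, we get
$$\mathrm{ns}(K\cup\{w\})\le\mathrm{ns}(K)+|w| \tag{5}$$
for every finite $K$ and nonempty $w$. This clearly holds for $K=\emptyset$ as well.

**Lemma 3.9** *Suppose that $K\subseteq\Sigma^\ell$ is $\varepsilon$-imitated by a random $G\subseteq\Sigma^\ell$ that always satisfies $\mathrm{ns}(G)\le t$. Let $n\ge t+2\ell+k+2$. Then $K$ is $(\varepsilon+2^{-k})$-imitated by a random language that always belongs to $n$-NFA and never equals $K$.*

**Proof.** Fix a value of $G$ and a word $v\in\Sigma^k$. For $j\ge2\ell+1$, put $w_j=0^j1v$ and $\psi(j)=\mathrm{ns}(G\cup\{w_j\})$. By (5), $\psi(2\ell+1)\le n$. Also $\psi(j)>j$, since a smallest nfa has no cycle. We claim that $\psi(j+1)\le\psi(j)+1$. It then follows that $\psi(j)=n$ for some $j$.

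Take a smallest nfa for $G\cup\{w_j\}$. Write $w_j=0^{\ell+1}y$, so that $|y|>\ell$. Let $p$ be the state reached after $0^{\ell+1}$ on an accepting path for $w_j$. The only accepted word longer than $\ell$ is $w_j$. Therefore $0^{\ell+1}$ is the only word leading to $p$, and $y$ is the only word leading from $p$ to a final state.

Every accepting path for $w_j$ passes through $p$, since otherwise $p$ could be deleted. Replace $p$ by two states joined by a transition labelled $0$. The first receives the incoming transitions of $p$, and the second receives the outgoing ones. The new nfa accepts $G\cup\{w_{j+1}\}$, which proves the claim.

Now choose $v$ uniformly and independently of $G$. Let $G'=G\cup\{w_j\}$ for the least $j\ge 2\ell+1$ with $\psi(j)=n$. This language contains a word longer than $\ell$, so it differs from $K$. A given word can be the added word only if its last $k$ letters form $v$, and this has probability at most $2^{-k}$. □

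**Proof of Theorem 3.1.** Let $k$ be the largest power of two with $k^{119}\le n$. By Lemmas 3.5 and 3.9, $L_k$ is $2^{1-k}$-imitated by a random member of $n$-NFA that never equals $L_k$. By Proposition 3.6, Lemma 3.4 applies with $q=S=2^{k/3}$. We have $\ell\le n$ and $k>n^{1/119}/2$. So the theorem holds with any positive $c<1/119$. □

**Proof of Theorem 3.2.** The random languages of Lemma 3.5 have grammars of size polynomial in $k$. By Proposition 3.6, they never equal $L_k$.

*Part 1.* Consider an nfa with $t\ge 2$ states. The words of length $r$ that lead from one given state to another are described by a union, over $t$ middle states, of concatenations of two such expressions for the lengths $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$. This recursion gives expressions of size $t^{O(\log r)}$ for $r\ge2$.

Hence the languages in part 1 of Lemma 3.5 have regular expressions of size at most $2^{\kappa\log^2k}$, for a constant $\kappa$. Take the largest power of two $k$ for which this bound is at most $n$. Then $k=2^{\Omega(\sqrt{\log n})}$ and $\ell\le n$. Apply Lemma 3.4 with $q=S=2^{k/3}$.

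*Part 2.* Take the largest power of two $k$ with $k^{109}\le n$. Part 2 of Lemma 3.5 gives $\varepsilon=n^{-\Omega(\log n)}$. Apply Lemma 3.4 with $S=2^{k/3}$. □

## 4 Detectability

### 4.1 Detectability and successful counterexample queries

We recall two notions of Tani [16], stated for $n$-NFA. The algorithms in this section are deterministic.

**Definition.** A *detector* for $n$-NFA receives an nfa for a language $K\in n$-NFA, and may ask membership queries about an unknown $K'\in n$-NFA. It must decide whether $K'=K$.

A *successful counterexample query* (SCEX) is an equivalence query that may be asked only when the hypothesis differs from the target. A learner using membership queries and SCEX must output the target without ever submitting a correct hypothesis.

For the corresponding class of dfa, both tasks take polynomial time [16, Proposition 3.3 and Theorem 4.1].

### 4.2 $n$-NFA is not detectable in time polynomial in $n$

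In the terminology of Goldman and Kearns [7], the next theorem is a lower bound on the teaching dimension of $n$-NFA. It places no limit on the lengths of the words used.

**Theorem 4.1** *There is a constant $c>0$ such that, for infinitely many $n$, some finite language $K\in n$-NFA has the following property. For every set $W$ of at most $2^{n^c}$ words, another language in $n$-NFA agrees with $K$ on $W$.*

**Proof.** By Proposition 3.6, $\mathrm{ns}(L_k)>k^{129}$ for large $k$. List the words of $L_k$ in lexicographic order. Let $K$ be the shortest initial segment of this list with $\mathrm{ns}(K)\ge k^{129}$, and put $n=\mathrm{ns}(K)$. By (5),
$$k^{129}\le n\le k^{129}+\ell .$$

Let $V$ be the set of words in $\Sigma^\ell$ that are lexicographically at most the last word of $K$. Then $K=L_k\cap V$ and $\mathrm{ns}(V)\le2\ell+1$.

Take $G$ from part 1 of Lemma 3.5. The random language $G\cap V$ $2^{-k}$-imitates $K$. The product construction gives
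$$\mathrm{ns}(G\cap V)\le k^{118}(2\ell+1)\le k^{128}.$$
By Lemma 3.9, $K$ is $2^{1-k}$-imitated by a random member of $n$-NFA that never equals $K$. If $|W|<2^{k-1}$, this member agrees with $K$ on $W$ with positive probability. So $c=1/130$ works for all large $k$. □

**Corollary 4.2** *Let $c$ and $n$ be as in Theorem 4.1.*

1. *Every detector for $n$-NFA asks more than $2^{n^c}$ membership queries in some run whose input is an $n$-state nfa.*
2. *Every learner for $n$-NFA using membership queries and SCEX asks more than $2^{n^c}$ queries in some run, even if arbitrary languages are allowed as hypotheses.*

**Proof.** Let $K$ be the language of Theorem 4.1. Run the detector on a smallest nfa for $K$, with unknown language $K$. If it asks at most $2^{n^c}$ queries, then some $K'\neq K$ in the class gives the same answers. The detector wrongly declares $K'$ equal to $K$.

For part 2 we turn a run of the learner into a sample, as in Goldman and Mathias [8]. Run it with target $K$ and any teacher. Let $W$ consist of the words in its membership queries and the counterexamples that it receives. If $|W|\le2^{n^c}$, some $K'\ne K$ in the class agrees with $K$ on $W$. The same run is then a legal run with target $K'$, and its output is wrong. □

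With arbitrary hypotheses, role (1) changes the picture completely. There are at most $2^{2n^2+n}$ languages in $n$-NFA. The majority vote strategy [2] discards at least half of the remaining candidates with each counterexample, so it needs at most $2n^2+n+1$ equivalence queries. Thus the single answer *yes* reduces the number of queries from exponential to quadratic.

## 5 Concluding remarks

We have shown, without any unproved assumption, that nfa, regular expressions and cfg cannot be learned from MAT by polynomially many queries with polynomial size hypotheses from these classes. The majority vote strategy shows that some restriction on the hypotheses is necessary for such a bound. We have also shown that knowing the minimum number of states, which removes the need for role (1) in the case of dfa, does not do so for nfa.

Our exponent $c$ is small, and we have not tried to optimize it. Angluin's algorithm [1] learns an $n$-state nfa in time $2^{O(n)}$ when the counterexamples have length polynomial in $n$. We do not know whether $2^{\Omega(n)}$ is necessary in that setting. We also do not know whether the query bounds of Theorem 3.2 can be raised to $2^{n^{\Omega(1)}}$ for cfg hypotheses.
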